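\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Sh}{\mathcal{C}}
\newcommand{\Att}{\mathfrak{S}}
\newcommand{\Hz}{\mathsf{H}}
\newcommand{\SPE}{\mathrm{SPE}}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\dist}{\operatorname{dist}}

\title{\textbf{The Price of Relearning by Substitution:}\\
Short Proofs for Ambiguity Provenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

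\begin{document}
\maketitle

\begin{abstract}
Rebuilding an ambiguity set after each observation can lead later selves to abandon an earlier plan. Yan\c{c} (2026) represents the worst resulting loss, over all bounded rewards and all pure equilibria, by a recursion on sets of value vectors. We prove that theorem by substituting the recursion into itself. The outcome is a finite system whose three kinds of conditions are the reward bounds, the value equations, and the equilibrium inequalities. No equilibrium has to be restricted to a subgame or assembled from subgames. We also shorten the proof of the accompanying likelihood-quotient characterization, by observing that the compatible likelihood increments form a closed group. The same observation shows exactly how far its weak-evidence hypothesis can be relaxed.
\end{abstract}

\noindent\textbf{Keywords:} Price of Relearning; set-valued recursion; variable elimination; period group.

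\section{Introduction}\label{sec:intro}

A planner who re-estimates an ambiguity set every period leaves future decisions to selves who may rank plans differently. \citet{Yanc2026} calls the resulting loss, as judged by the initial evaluator, the \emph{Price of Relearning}. The main theorem of that paper, Theorem~7.2, obtains the worst such loss from a backward recursion without selecting an equilibrium. Its other principal characterization, Theorem~3.7, describes the reconstruction rules that agree with prior-by-prior Bayesian updating. We give shorter proofs of both at full strength, using no result of that paper.

\paragraph{Substitution Principle.}
\emph{Give each history its own copy of the variables chosen in the recursion. The recursion then expands into one system of conditions, which says that these variables are a bounded reward system, an equilibrium for it, and their values.}

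Three questions organize the note. \emph{Why is the recursion exact?} Theorem~\ref{thm:main} replaces the original two-inclusion induction on subgame equilibria by a single chain of equivalences. \emph{Why does a likelihood quotient appear?} Theorem~\ref{thm:quotient} obtains both time independence and the quotient from the closedness of one set. \emph{What else do the arguments give?} The worst loss is attained for all compact kernel sets (Corollary~\ref{cor:attain}), and the weak-evidence hypothesis can be replaced by a necessary and sufficient condition (Proposition~\ref{prop:drift}).

\paragraph{Relation to the literature.}
The model and both theorems are due to \citet{Yanc2026}, whose proofs are the only earlier ones we know. The equilibrium concept goes back to \citet{Strotz1955}, and rectangular evaluation is developed by \citet{EpsteinSchneider2003} and \citet{Iyengar2005}. Recursions for sets of equilibrium values are usually proved in two halves, the factorization and self-generation steps of \citet{APS1990}. \citet[Theorem~2.8 of the arXiv version]{FRZ2022} follow this pattern for finite-horizon games, and so does Yan\c{c}. \citet[Theorem~3.1]{Seven2026} proves a related recursion for backward induction with ties by induction on subgame height.

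Our viewpoint is borrowed from constraint satisfaction, where a leaf-to-root recursion is understood as elimination of variables from one system \citep{Freuder1982,Dechter1999}. \citet{KLS2001} and \citet{GGS2005} compute Nash equilibria in this way. Yan\c{c}'s companion also writes a system like ours, for finitely listed kernels, but uses it for computation and not to prove the representation. In Section~\ref{sec:quotient}, subtracting the center of the ambiguity set and scaling a fixed shape by a distance are Yan\c{c}'s devices, and the closed group of periods of a continuous map is classical.

\section{Rewards, Vintages, and Equilibrium}\label{sec:model}

We recall the model, suppressing dates wherever the history determines them.

\subsection{Finite tree and reward systems}

Histories form a finite tree, and $|k|\in\{0,\ldots,T\}$ is the date of history $k$. Histories of date $T$ are terminal. Every other history $k$ has a finite nonempty action set. Action $a$ followed by observation $y$ leads to the \emph{successor} $kay$. The subtree $\Tr(h)$ consists of $h$ and all its descendants.

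A \emph{reward system} $r$ on $\Tr(h)$ assigns a number $r(k,a)$ to each history--action pair and a number $r(k)$ to each terminal history. Given bounds $R_0,\ldots,R_T\ge0$, let $\mathscr R(h)$ be the set of all reward systems whose rewards at each $k$ have absolute value at most $R_{|k|}$. (Yan\c{c} writes $G$ for $R_T$.) A pure \emph{policy} $\pi$ assigns an action to every nonterminal history of $\Tr(h)$.

For each \emph{vintage} $s\in\{0,\ldots,|k|\}$, we are given a nonempty compact set $\K_s(k,a)$ of laws for the next observation. Fix $\beta\in(0,1]$. For a real function $v$ defined on the successors of $k$, put
\begin{equation}\label{eq:Q}
Q_s^r(k,a;v):=r(k,a)+\beta\min_{q\in\K_s(k,a)}\sum_y q(y)\,v(kay).
\end{equation}

\subsection{Values and sophisticated behavior}

Evaluation is rectangular. That is, $V_s^{r,\pi}(k)$ is the least expected discounted reward of $\pi$ from $k$ when nature picks a law in $\K_s(k',a)$ separately at each pair $(k',a)$. The \emph{precommitment value} is $P^r(k):=\max_\pi V_0^{r,\pi}(k)$.

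\begin{definition}[Equilibrium and its price]
A policy belongs to $\SPE(r;h)$ if, at every nonterminal $k\in\Tr(h)$, changing only the action at $k$ cannot raise $V_{|k|}^{r,\pi}(k)$. Its Price of Relearning is $P^r(h)-V_0^{r,\pi}(h)$, which is nonnegative by the definition of $P^r$.
\end{definition}

The next lemma records the usual recursive form of these definitions, from which the original proof also starts.

\begin{lemma}[Rectangular evaluation]\label{lem:rect}
At terminal histories, $P^r(k)=V_s^{r,\pi}(k)=r(k)$. At all other histories,
\begin{equation}\label{eq:values}
P^r(k)=\max_a Q_0^r(k,a;P^r),
\qquad
V_s^{r,\pi}(k)=Q_s^r\bigl(k,\pi(k);V_s^{r,\pi}\bigr).
\end{equation}
Moreover, $\pi\in\SPE(r;h)$ if and only if
\begin{equation}\label{eq:spe}
\pi(k)\in\argmax_a Q_{|k|}^r\bigl(k,a;V_{|k|}^{r,\pi}\bigr)
\qquad\text{for every nonterminal }k\in\Tr(h).
\end{equation}
\end{lemma}

\noindent\emph{Proof idea.} The expression \eqref{eq:Q} is nondecreasing in $v$, so optimizing one date at a time is optimal. EC.1 gives the standard verification.

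\section{Preserved Provenance as Periodicity}\label{sec:quotient}

We first treat the rules under which no evaluator is replaced. This section and Section~\ref{sec:por} are independent of each other.

\subsection{The group of compatible increments}

Let $m\ge2$ and $\Hz:=\{x\in\R^m:\sum_i x_i=0\}$, with any norm and closed unit ball $\mathbb B$. A point $x$ represents the belief proportional to $(e^{x_i})_i$ \citep{Aitchison1986}. Bayesian updating with a likelihood proportional to $(e^{\ell_i})_i$, where $\ell\in\Hz$, sends $x$ to $x+\ell$.

Throughout, set-valued maps take nonempty compact values in $\Hz$, and their continuity and convergence refer to Hausdorff distance. A \emph{family} is a sequence $(\Psi_t)_{t\ge0}$ of continuous set-valued maps on $\Hz$. The set $\Psi_t(x)$ is the ambiguity set built at date $t$ from belief $x$.

\begin{definition}[Compatibility and anchors]
For $L\subseteq\Hz$, a family is \emph{$L$-compatible} if $\Psi_{t+1}(x+\ell)=\Psi_t(x)+\ell$ for all $t\ge0$, $x\in\Hz$, and $\ell\in L$. A point $x^\star$ is an \emph{anchor} of the family if $\Psi_t(x_t)\to\{x^\star\}$ for some sequence $x_t\to x^\star$.
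\end{definition}

Let $G_L$ be the smallest closed subgroup of $\Hz$ containing $L$, and write $[x]$ for the class of $x$ in $\Hz/G_L$. The quotient topology is given by the metric $d([x],[y])=\dist(x-y,G_L)$.

\begin{theorem}[Likelihood quotient; Yan\c{c}'s Theorem 3.7]\label{thm:quotient}
Suppose $0\in\overline L$.
\begin{enumerate}[label=(\roman*)]
\item A family is $L$-compatible if and only if
\begin{equation}\label{eq:quotient}
\boxed{\Psi_t(x)=x+\Sh([x])\qquad\text{for all }t,x}
\end{equation}
for a continuous set-valued map $\Sh$ on $\Hz/G_L$. This map is unique.
\item For such a family, $x^\star$ is an anchor if and only if $\Sh([x^\star])=\{0\}$.
\item Let $A\subseteq\Hz$. The singleton family $\Psi_t(x)=\{x\}$ is the only $L$-compatible family having every point of $A$ as an anchor if and only if $[A]$ is dense in $\Hz/G_L$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $S_t(x):=\Psi_t(x)-x$ and consider \emph{all} increments with which the family is compatible:
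\[
N:=\{g\in\Hz: S_{t+1}(x+g)=S_t(x)\text{ for all }t,x\}.
\]
This set is closed by continuity, and $L$-compatibility means $L\subseteq N$. In that case $0\in N$, so all $S_t$ equal one map $S$, and $N$ is the group of periods of $S$. Hence $N\supseteq G_L$. Thus $\Sh([x]):=S(x)$ is well defined, and it is continuous by the definition of the quotient topology. Conversely, \eqref{eq:quotient} determines $\Sh$ and implies $L\subseteq N$.

(ii) By \eqref{eq:quotient}, $\Psi_t(x_t)\to x^\star+\Sh([x^\star])$ for every sequence $x_t\to x^\star$.

(iii) By (i) and (ii), the families in question correspond to the continuous maps $\Sh$ that equal $\{0\}$ on $[A]$. If $[A]$ is dense, only the constant map qualifies. Otherwise $[A]$ misses an open ball with some center $\xi_0$ and radius $\varepsilon>0$, and $\Sh(\xi)=\max\{0,\varepsilon-d(\xi,\xi_0)\}\,\mathbb B$ is a second such map.
\end{proof}

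The original proof of (i) takes one limit to compare dates, extends invariance to the generated subgroup, and takes a second limit to reach its closure. The set $N$ does all three jobs. Part (iii) needs no separate case for an empty anchor set.

\subsection{How much weak evidence is needed}

Yan\c{c} notes that $0\in\overline L$ can fail in a discrete experiment. The period argument covers that case as well. Let $D_L$ be the smallest closed subgroup containing all differences of elements of $L$.

\begin{proposition}[Compatibility for arbitrary evidence]\label{prop:drift}
Let $L$ be any nonempty subset of $\Hz$, and fix $\ell_0\in L$. A family is $L$-compatible if and only if
\[
\Psi_t(x)=x+S(x-t\ell_0)\qquad\text{for all }t,x
\]
for a continuous $D_L$-periodic set-valued map $S$. If $\ell_0\in D_L$, all conclusions of Theorem~\ref{thm:quotient} hold. If $\ell_0\notin D_L$, conclusion (i) fails for some family.
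\end{proposition}

\noindent\emph{Proof idea.} The set $N$ is now a coset of the period group of $S_0$. EC.2 gives the complete argument.

The condition $\ell_0\in D_L$ is analogous to strong aperiodicity of a random walk \citep{Spitzer1976}. It can hold when every signal is informative. The two signal laws $(0.2,0.4,0.4)$ and $(0.1,0.1,0.8)$ have likelihood ratios $2$, $4$, and $1/2$. Thus $L=\{\ell,2\ell,-\ell\}$ with $\ell\ne0$, and $\ell=2\ell-\ell\in D_L$.

\section{The Price of Relearning by Substitution}\label{sec:por}

We now return to the tree of Section~\ref{sec:model} and prove the main theorem.

\subsection{The recursion on value vectors}

Yan\c{c} defines sets $\Att(k)\subseteq\R^{|k|+2}$ backward in time. If $k$ is terminal, then $\Att(k):=\{(z;z,\ldots,z):|z|\le R_T\}$. If $|k|=t<T$, pick a number $c_a\in[-R_t,R_t]$ for each action and a vector $(p_{ay};u_{0,ay},\ldots,u_{t+1,ay})\in\Att(kay)$ for each successor. Form
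\[
P_a:=c_a+\beta\min_{q\in\K_0(k,a)}\sum_y q(y)\,p_{ay},
\qquad
U_{s,a}:=c_a+\beta\min_{q\in\K_s(k,a)}\sum_y q(y)\,u_{s,ay}
\quad(s\le t).
\]
The set $\Att(k)$ consists of all vectors
\[
\Bigl(\max_a P_a;\,U_{0,b},\ldots,U_{t,b}\Bigr),
\qquad b\in\argmax_a U_{t,a},
\]
that arise from such choices. The \emph{relearning divergence} $\mathfrak d(h)$ is the supremum of $p-u_0$ over $(p;u_0,\ldots,u_{|h|})\in\Att(h)$.

\subsection{Exactness from one system of conditions}

\begin{theorem}[Exact representation; Yan\c{c}'s Theorem 7.2]\label{thm:main}
At every history $h$,
\begin{equation}\label{eq:main}
\boxed{\Att(h)=\Bigl\{\bigl(P^r(h);V_0^{r,\pi}(h),\ldots,V_{|h|}^{r,\pi}(h)\bigr):
r\in\mathscr R(h),\ \pi\in\SPE(r;h)\Bigr\}}
\end{equation}
and therefore
\begin{equation}\label{eq:por}
\boxed{\mathfrak d(h)=\sup_{r\in\mathscr R(h)}\ \sup_{\pi\in\SPE(r;h)}
\bigl[P^r(h)-V_0^{r,\pi}(h)\bigr].}
\end{equation}
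In particular, $\mathfrak d(h)=0$ exactly when every such pair $(r,\pi)$ has zero Price of Relearning. Scaling all reward bounds by $\lambda\ge0$ scales $\mathfrak d(h)$ by $\lambda$.
\end{theorem}

\begin{proof}
Give each $k\in\Tr(h)$ an unknown vector $x(k)=(p(k);u_0(k),\ldots,u_{|k|}(k))$. Rename the choices $c_a$, $b$, and $z$ made by the recursion at $k$ as $r(k,a)$, $\pi(k)$, and $r(k)$. Let $E(k)$ denote the following conditions:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item the rewards at $k$ have absolute value at most $R_{|k|}$;
\item $p(k)=\max_a Q_0^r(k,a;p)$, and $u_s(k)=Q_s^r(k,\pi(k);u_s)$ for all $s\le|k|$;
\item $\pi(k)\in\argmax_a Q_{|k|}^r(k,a;u_{|k|})$.
\end{enumerate}
At terminal $k$, condition (b) reads $p(k)=u_s(k)=r(k)$ and (c) is absent. If $w_k$ lists the rewards and action at $k$ and the vectors at its successors, the definition of $\Att(k)$ is
\begin{equation}\label{eq:step}
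x(k)\in\Att(k)\iff
\exists w_k:\ E(k)\text{ and }x(k')\in\Att(k')\text{ for every successor }k'\text{ of }k.
\end{equation}

Start from $x(h)\in\Att(h)$ and substitute \eqref{eq:step} for each membership condition in turn. A history has at most one immediate predecessor, so each $k$ is expanded once, and no unknown in $w_k$ has occurred before that expansion. The quantifier $\exists w_k$ can therefore be moved to the front. Since the tree is finite, we end with
\begin{equation}\label{eq:system}
x(h)\in\Att(h)\iff
\exists (w_k)_{k\in\Tr(h)}:\ E(k)\text{ for every }k\in\Tr(h).
\end{equation}

Now group these conditions by letter. The conditions (a) say that $r\in\mathscr R(h)$. Given $r$ and $\pi$, the conditions (b) are the backward recursions \eqref{eq:values} with their terminal values, so they say that $p=P^r$ and $u_s=V_s^{r,\pi}$. The conditions (c) then become \eqref{eq:spe}, so they say that $\pi\in\SPE(r;h)$. Thus \eqref{eq:system} is \eqref{eq:main}.

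Taking the supremum of $p(h)-u_0(h)$ gives \eqref{eq:por}. Its terms lie in $[0,2\sum_jR_j]$, which gives finiteness and the zero criterion. For $\lambda>0$, conditions (a)--(c) are unchanged when the bounds and all real unknowns are multiplied by $\lambda$, so $\Att(h)$ and $\mathfrak d(h)$ scale by $\lambda$. For $\lambda=0$, conditions (a) and (b) force all real unknowns to vanish, and then any $\pi$ satisfies (c). Hence $\Att(h)=\{0\}$ and $\mathfrak d(h)=0$.
\end{proof}

The same system shows that the worst case exists. Yan\c{c}'s companion proves this for polytopal kernel sets by a further induction.

\begin{corollary}[Attainment]\label{cor:attain}
The set $\Att(h)$ is nonempty and compact, and some pair $(r,\pi)$ attains $\mathfrak d(h)$.
\end{corollary}

\begin{proof}
Fix one of the finitely many policies. Since \eqref{eq:Q} is continuous in $(r,v)$, conditions (a)--(c) define a closed set of real unknowns. This set contains zero, and all its coordinates are bounded by $\sum_jR_j$ in absolute value. By \eqref{eq:system}, $\Att(h)$ is a finite union of projections of such sets. The continuous function $p-u_0$ has a maximum on it, and \eqref{eq:main} supplies the pair.
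\end{proof}

\subsection{What the substitution replaces}

The original proof assumes \eqref{eq:main} at all successors and establishes two inclusions. For the first, it restricts a reward system and an equilibrium to each successor subgame and matches the action values. For the second, it realizes each successor vector by its own reward system and equilibrium, pastes the rewards, pastes the policies, checks that the result is an equilibrium, and recomputes its values.

The proof above has no induction hypothesis about equilibria and builds none of these intermediate objects. The passage to \eqref{eq:system} is a finite rewriting that never examines the content of $E(k)$. The model is consulted once, when \eqref{eq:system} is read, and that reading gives both inclusions.

Both proofs use the fact that different branches have separate rewards, and some such use is unavoidable. Take $T=2$, $\beta=1$, $R_1=0$, and $R_2=1$. Consider a date-$1$ history with one action, two outcomes, and the point-mass kernels $\K_0=\{\delta_1\}$ and $\K_1=\{\delta_2\}$. The recursion yields every vector $(z_1;z_1,z_2)$ with $|z_i|\le1$. If the two outcomes had to share one reward, only the vectors with $z_1=z_2$ would be realized.

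\section{Discussion and Conclusion}\label{sec:conclusion}

The original proofs are already elementary, so the simplification lies in having fewer things to construct and verify. The Price-of-Relearning representation is one system of conditions read in two ways. Grouped by history, it is the recursion. Grouped by type, it describes bounded rewards, values, and equilibrium. The likelihood quotient appears because, under weak evidence, the compatible increments are the periods of a continuous map. These descriptions also give attainment of the worst loss and the exact range of validity of the quotient characterization.

\clearpage
\begin{center}
{\Large\bfseries Electronic Companion}
\end{center}

\section*{EC.1 Rectangular Evaluation}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
Fix $r$, $\pi$, and $s$. On histories of date at least $s$, let $v$ solve $v(k)=Q_s^r(k,\pi(k);v)$ with terminal values $r(k)$. For any choice of laws $q_{k,a}\in\K_s(k,a)$, the expected discounted reward $W$ has the same terminal values and satisfies
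\[
W(k)=r(k,a)+\beta\sum_y q_{k,a}(y)\,W(kay),\qquad a=\pi(k).
\]
Backward induction gives $W\ge v$, with equality when each $q_{k,a}$ attains the minimum in $Q_s^r(k,a;v)$. Hence $V_s^{r,\pi}=v$.

Next let $p$ solve $p(k)=\max_aQ_0^r(k,a;p)$ with terminal values $r(k)$. Because \eqref{eq:Q} is nondecreasing in $v$, backward induction gives $V_0^{r,\pi}\le p$ for every $\pi$, with equality when $\pi$ always picks a maximizer. Hence $P^r=p$.

Finally, changing the action at $k$ to $a$ leaves the values at all successors unchanged. By \eqref{eq:values}, vintage $|k|$ values the changed policy at $Q_{|k|}^r(k,a;V_{|k|}^{r,\pi})$. This gives \eqref{eq:spe}.
\end{proof}

\section*{EC.2 Compatibility Without Weak Evidence}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Define $S_t$ and $N$ as in the proof of Theorem~\ref{thm:quotient}. Iterating over $t$ shows that $\ell_0\in N$ if and only if $S_t(x)=S_0(x-t\ell_0)$ for all $t,x$. Given this, $g\in N$ means that
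\[
S_0\bigl(x-t\ell_0+(g-\ell_0)\bigr)=S_0(x-t\ell_0)\qquad\text{for all }t,x,
\]
that is, $g-\ell_0$ is a period of $S_0$. The periods form a closed subgroup, and a closed subgroup contains $L-\ell_0$ exactly when it contains $D_L$. This proves the characterization, with $S=S_0$.

Suppose $\ell_0\in D_L$. Then $L\subseteq\ell_0+D_L=D_L\subseteq G_L$, so $D_L=G_L$. Also $S(x-t\ell_0)=S(x)$, and the characterization becomes part (i) of Theorem~\ref{thm:quotient}. Parts (ii) and (iii) were derived from (i) alone.

Suppose $\ell_0\notin D_L$. The map $S(x)=\dist(x,D_L)\,\mathbb B$ is continuous and $D_L$-periodic, so it defines an $L$-compatible family. That family has $\Psi_0(0)=\{0\}$ and $\Psi_1(0)=\dist(-\ell_0,D_L)\,\mathbb B\ne\{0\}$, so it is not of the form \eqref{eq:quotient}.
\end{proof}

\end{document}
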